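# An Alternating Oseen–Level Set Method That Converges Globally to Classical Two-Phase Navier–Stokes Flows without Surface Tension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Space-time solvers such as the extended interface physics-informed neural network (XI-PINN) of Bi, Deng and Zhu treat linear problems whose interface moves with a prescribed velocity. To use them for two-phase Navier–Stokes flow, one can alternate between advecting the level set function and solving an Oseen interface problem. We prove that this iteration converges in two and three dimensions, for all positive densities and viscosities, from every solenoidal initial guess in $L^2(0,T;H^1_0)$. We assume that a classical solution exists on $[0,T]$, that its interface stays away from the boundary, and that surface tension is absent or regularized by a Lipschitz kernel. After $k$ steps with tolerance $\eta$, the errors of the velocity in $L^\infty L^2$ and of the phases in $L^\infty L^1$ are $O(\eta+C^k/\sqrt{k!})$. No regularity of the computed interfaces is required. A linear a posteriori bound follows, as does Lipschitz stability with respect to the initial velocity and the force. We also prove weak–strong uniqueness for measurable densities and viscosities with positive upper and lower bounds, when the strong solution has Lipschitz velocity and bounded pressure. With unregularized surface tension, an example shows that the linearized iteration can diverge.

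## 1. Introduction

Flows of two immiscible fluids are moving interface problems in which the interface is one of the unknowns. The fluid carries the interface, and the interface decides where the density and the viscosity jump. A numerical method must therefore resolve a kink in the velocity whose location depends on the velocity itself.

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. A level set function $\phi$ defines the phases $\Omega^\pm(t)=\{x\in\Omega:\pm\phi(x,t)>0\}$ and the interface $\Gamma(t)=\{\phi(\cdot,t)=0\}$. Let $\chi$ be the indicator function of $\Omega^+(t)$, and let $Du$ be the symmetric part of $\nabla u$. On $[0,T]$ we study

$$
\left\{\begin{aligned}
\rho(\partial_tu+u\cdot\nabla u)-\nabla\cdot(2\nu Du-pI)&=F(\chi),\quad \nabla\cdot u=0&&\text{in }\Omega^\pm(t),\\
u&=0&&\text{on }\partial\Omega,\\
u(\cdot,0)&=u^0&&\text{in }\Omega,
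\end{aligned}\right.\tag{1.1}
$$

together with the jump conditions and the law of motion

$$[u]_{\Gamma(t)}=0,\qquad[(2\nu Du-pI)\mathbf n]_{\Gamma(t)}=0,\tag{1.2}$$

$$\partial_t\phi+u\cdot\nabla\phi=0,\qquad\phi(\cdot,0)=\phi_0.\tag{1.3}$$

The density and the viscosity take arbitrary positive constant values $\rho^\pm,\nu^\pm$ in $\Omega^\pm(t)$. The force has the form

$$F(\chi)=f_0+\chi\Big(f_1+\int_\Omega K(\cdot,y)\chi(y,t)\,dy\Big),\tag{1.4}$$

with bounded Lipschitz vector fields $f_0(x,t)$, $f_1(x,t)$ and $K(x,y)$. This includes gravity. It also includes the nonlocal regularization of surface tension, in which $K(x,y)=\nabla W(x-y)$ for a smooth short-range potential $W$.

Bi, Deng and Zhu [2] developed XI-PINN for parabolic and Oseen problems with a prescribed interface velocity. They close by asking for stable and efficient algorithms for two-phase Navier–Stokes flow that update the solution and the interface in turn. The simplest candidate takes a velocity on the whole space-time cylinder, advects $\phi_0$ with it, solves the resulting Oseen problem, and repeats. Other network methods for solution-driven interfaces appear in [3, 14, 19], and a coupled finite element method on a fitted moving mesh is analyzed in [15]. We know of no earlier global convergence proof for the alternating iteration when the viscosities differ.

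There are two obstacles. First, displacing the interface by $\delta$ changes the solution by about $\delta^{1/2}$ in the energy norm, which is the rate obtained in [2, Section 3] for the scalar problem. This suggests only a recursion of the type $\delta_{k+1}(t)\lesssim\int_0^t\delta_k^{1/2}$, which does not force convergence on any time interval. Second, the energy estimate bounds the iterates only in $L^\infty L^2\cap L^2H^1$. It gives no control of the area or the topology of the computed interfaces.

The same obstacles affect the uniqueness theory. Global weak solutions exist [17, 18]. Regular solutions are known for short times or under smallness conditions [7, 16]. The Lagrangian uniqueness method of Danchin and Mucha [6] requires both velocities to be Lipschitz in space. The uniqueness results for weak solutions in [4, 13] concern constant viscosity. The closest work is that of Fischer and Hensel [10], who prove weak–strong uniqueness for different viscosities and positive surface tension. Their proof controls the interface through the surface energy, and their stability estimate is of Hölder type, with exponent $e^{-CT}$.

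Suppose that (1.1)–(1.4) has a classical solution in the sense of (A1)–(A2) below. We prove the following.

1. The alternating iteration converges on all of $[0,T]$, from every solenoidal initial guess in $L^2(0,T;H^1_0)$, at the rate $C^k/\sqrt{k!}$ (Theorem 3.6). No damping, time windows or smallness of the viscosity contrast is needed.
2. Errors do not accumulate. A tolerance $\eta$ in every step contributes $O(\eta)$ to the velocity error in $L^\infty L^2$ and to the phase error in $L^\infty L^1$.
3. The difference of two successive iterates bounds these errors linearly. Among all finite energy weak solutions with the same initial interface, the classical solution is Lipschitz stable in these norms with respect to the initial velocity and the force (Corollary 3.7).

For fixed points of the iteration we can dispense with the interface altogether. Theorem 3.9 gives weak–strong uniqueness for measurable densities and viscosities with positive upper and lower bounds, assuming that the strong solution has Lipschitz velocity and bounded pressure. Unregularized surface tension is not covered by our theorems, and Example 2 shows why.

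The main step splits the error of a computed interface into two parts. One is a bi-Lipschitz displacement of the true interface, which is linear in the velocity error. The other is an arbitrary set whose volume is *quadratic* in that error. We compare the iterate with the displaced exact solution, so the square root falls only on the quadratic part and does no harm.

Adapting the comparison velocity to a shifted interface is an idea of [10]. Our treatment of the divergence constraint is related to the Lagrangian method [6]. The splitting is obtained from the Lipschitz truncation of Acerbi and Fusco [1]. Theorem 3.9 also uses the estimate of Crippa and De Lellis [5] for flows of Sobolev vector fields.

Section 2 defines the method, and Section 3 contains the error analysis. Section 4 gives two analytical examples, and Section 5 concludes.

## 2. Alternating Oseen–Level Set Method

We first define the two steps of the iteration for velocities of finite energy, and then state the algorithm.

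### 2.1. Notation

Put $Q=\Omega\times(0,T)$. The symbols $\|\cdot\|_q$ and $\|\cdot\|_{1,q}$ denote the spatial $L^q$ and $W^{1,q}$ norms. They are taken over $\mathbb R^d$ for functions defined there, and over $\Omega$ otherwise. Functions in $H^1_0(\Omega)$ are extended by zero. Compositions and inverses act in space, at fixed time.

Let $H^1_\sigma$ be the space of solenoidal fields in $H^1_0(\Omega)^d$, and let $\|\cdot\|_*$ be the norm of its dual. Its closure in $L^2$ is [11, Chapter III]

$$L^2_\sigma=\Big\{h\in L^2(\Omega)^d:\int_\Omega h\cdot\nabla q=0\text{ for all }q\in H^1(\Omega)\Big\}.$$

We set $\mathcal X=L^2(0,T;H^1_\sigma)$ and write $M$ for the Hardy–Littlewood maximal operator in space.

### 2.2. The level set update

Let $\mathcal V\in\mathcal X$. By DiPerna and Lions [9], $\mathcal V$ has a measure-preserving flow $X_{\mathcal V}$ on $\Omega$, and $X_{\mathcal V}(y,\cdot)$ is an integral curve starting at $y$ for almost every $y$. For $c_0\in L^\infty(\Omega)$, the problem $\partial_tc+\mathcal V\cdot\nabla c=0$, $c(0)=c_0$, has a unique bounded weak solution. It satisfies $c(X_{\mathcal V}(y,t),t)=c_0(y)$ and

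$$\int_\Omega c\,\theta\,\Big|_0^t=\int_0^t\!\!\int_\Omega c\,(\partial_t\theta+\mathcal V\cdot\nabla\theta)\qquad\text{for all Lipschitz }\theta\text{ on }\overline Q.\tag{2.1}$$

We say that $c$ is *transported by* $\mathcal V$. This defines the level set function, the phase indicator, the density and the viscosity that belong to $\mathcal V$.

### 2.3. The Oseen step

Let $\rho_0,\nu_0$ be the initial density and viscosity. In the following definition they may be any measurable functions with positive upper and lower bounds.

**Definition 2.1.** Let $\mathcal V\in\mathcal X$, $\hat F\in\mathcal X'$ and $\hat u^0\in L^2_\sigma$. Let $\hat\rho,\hat\nu$ be transported by $\mathcal V$ from $\rho_0,\nu_0$. A field $\hat u\in\mathcal X\cap L^\infty(0,T;L^2)$ is an *energy solution with data* $(\mathcal V,\hat F,\hat u^0)$ if, for almost every $t$,

$$\int_\Omega\hat\rho\hat u\cdot\xi\,\Big|_0^t=\int_0^t\!\!\int_\Omega\big(\hat\rho\hat u\cdot(\partial_t\xi+\mathcal V\cdot\nabla\xi)-2\hat\nu D\hat u:D\xi\big)+\int_0^t\langle\hat F,\xi\rangle\tag{2.2}$$

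for all solenoidal $\xi\in C_c^\infty(\Omega\times[0,T])^d$, and

$$\frac12\int_\Omega\hat\rho|\hat u|^2\,\Big|_0^t+\int_0^t\!\!\int_\Omega2\hat\nu|D\hat u|^2\le\int_0^t\langle\hat F,\hat u\rangle.\tag{2.3}$$

The terms at time zero are evaluated with $\hat u^0$.

This is the weak form of the linear Oseen interface problem with convection field $\mathcal V$ and jump conditions (1.2).

Energy solutions exist by the standard approximation argument (cf. [17, Chapter 2]). One approximates $\mathcal V$ in $\mathcal X$ by smooth fields and applies Galerkin's method. The transported coefficients converge strongly [9]. Since (2.2) is linear in $\hat u$, it passes to the weak limit, and (2.3) follows by lower semicontinuity. We do not need uniqueness for this step. The case $\mathcal V=\hat u$ gives the finite energy weak solutions of the nonlinear problem.

### 2.4. The algorithm

> **Algorithm 1 (alternating iteration).**
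>
> **Input:** an initial guess $\mathcal V_0\in\mathcal X$ and a tolerance $\eta\ge0$.
>
> **For** $k=1,2,\dots$:
>
> 1. Transport $\phi_0$ by $\mathcal V_{k-1}$ to obtain $\phi_k$, and set $\chi_k=\mathbf 1_{\{\phi_k>0\}}$.
> 2. Let $u_k$ be an energy solution with data $(\mathcal V_{k-1},F(\chi_k)+r_k,u_k^0)$.
> 3. Choose $\mathcal V_k\in\mathcal X$.
>
> The quantities $r_k$, $u_k^0$ and $\mathcal V_k$ are arbitrary subject to
> $$\|u_k^0-u^0\|_2+\|r_k\|_{\mathcal X'}+\|\mathcal V_k-u_k\|_{\mathcal X}\le\eta.\tag{2.4}$$

For $\eta=0$ this is the exact iteration, with $\mathcal V_k=u_k$.

**Remark 2.2.** Condition (2.4) admits any linear solver whose total error in $L^2(0,T;H^1(\Omega))$ is at most $\eta$, including the error caused by a learned level set function. This is the norm used in the analysis of [2]. The output of the solver need not be solenoidal, because its orthogonal projection onto $\mathcal X$ is at least as close to $u_k$ and can serve as $\mathcal V_k$. We make no claim about the training needed to reach a given tolerance.

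## 3. Error analysis

We use two assumptions on the exact solution. Write $\dot u=\partial_tu+u\cdot\nabla u$.

**(A1)** The velocity $u$ is Lipschitz on $\overline Q$, is solenoidal, vanishes on $\partial\Omega$, and satisfies $u(0)=u^0$. The pressure $p$ and the force $F$ are bounded. The coefficients $\rho,\nu$ are transported by $u$ from $\rho_0,\nu_0$. For almost every $t$,

$$\int_\Omega(\rho\dot u-F)\cdot\xi+(2\nu Du-pI):\nabla\xi=0\qquad\text{for all }\xi\in H^1_0(\Omega)^d.\tag{3.1}$$

**(A2)** We are in the two-phase setting (1.1)–(1.4), with $F=F(\chi)$. The function $\phi_0\in C^2(\mathbb R^d)$ is a positive constant outside a compact subset of $\Omega$, and $\nabla\phi_0\ne0$ on $\Gamma(0)$. Moreover, $u=u^\pm$ in $\Omega^\pm(t)$, where the fields $u^\pm$ and their first two spatial derivatives are bounded and continuous on $\mathbb R^d\times[0,T]$.

For the existence of solutions in piecewise Hölder classes, with smooth compatible data and $K=0$, see [7].

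The notation $A\lesssim B$ means $A\le CB$, where $C$ depends only on $\Omega$, $T$, the data and the exact solution. In particular, $C$ never depends on $\mathcal V_0$, $k$, $\eta$ or the iterates.

### 3.1. An energy estimate relative to a deformed solution

We call $\Psi:\mathbb R^d\times[0,T]\to\mathbb R^d$ a *deformation* if

- $\Psi(x,t)=x$ whenever $x\notin\Omega$ or $t=0$;
- $\Psi(\cdot,t)-\mathrm{id}$ has Lipschitz constant at most $1/2$;
- $\partial_t\Psi\in L^2(Q)$.

Each $\Psi(\cdot,t)$ is then a bi-Lipschitz homeomorphism of $\Omega$, with uniform constants.

Let $\mathcal B$ be Bogovskiĭ's operator composed with the divergence [11, Section III.3]. It is a bounded linear operator on $L^2(\Omega)^d$. For $q\in\{2,4\}$ it maps $W_0^{1,q}(\Omega)^d$ into itself, and on this space

$$\nabla\cdot\mathcal Bg=\nabla\cdot g,\qquad\|\mathcal Bg\|_{1,q}\lesssim\|\nabla\cdot g\|_q.$$

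Thus $\mathcal B$ vanishes on $H^1_\sigma$, and by continuity on $L^2_\sigma$.

**Lemma 3.1.** *Assume (A1). Let $\hat u$ be an energy solution with data $(\mathcal V,\hat F,\hat u^0)$, and let $\Psi$ be a deformation. Set $v=\hat u-u\circ\Psi$ and*

$$
\begin{aligned}
R={}&\|\Psi-\mathrm{id}\|_{1,2}+\|\partial_t\Psi\|_2+\|\mathcal V-u\|_2\\
&+\|\hat\rho-\rho\circ\Psi\|_2+\|\hat\nu-\nu\circ\Psi\|_2+\|\hat F-F\circ\Psi\|_*.
\end{aligned}
$$

*Then, for almost every $t$,*

$$\|v(t)\|_2^2+\int_0^t\|v\|_{1,2}^2\lesssim\|\hat u^0-u^0\|_2^2+\|\Psi(t)-\mathrm{id}\|_2^2+\int_0^tR^2.\tag{3.2}$$

*The constant depends only on $\Omega$, the bounds for $\rho_0,\nu_0$, and the bounds in (A1).*

*Proof.* Write $\widetilde g=g\circ\Psi$, $A=\nabla\Psi$ and $J=\det A$. The chain rules

$$\nabla\widetilde u=\widetilde{\nabla u}\,A,\qquad\partial_t\widetilde u=\widetilde{\partial_tu}+\widetilde{\nabla u}\,\partial_t\Psi$$

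follow by mollifying $u$, since preimages of null sets under $\Psi(\cdot,t)$ are null.

*Step 1: a solenoidal comparison field.* Put $\zeta=\mathcal B\widetilde u=\mathcal B(\widetilde u-u)$ and $U=\widetilde u-\zeta$. Since $\nabla\cdot\widetilde u=\operatorname{tr}(\widetilde{\nabla u}(A-I))$, we have

$$\|\zeta\|_2\lesssim\|\Psi-\mathrm{id}\|_2,\qquad\|\zeta\|_{1,2}\lesssim R,\qquad\|\zeta\|_{1,4}\lesssim1.\tag{3.3}$$

The Piola transform $P=JA^{-1}\widetilde{\partial_tu}$ lies in $L^2_\sigma$. Indeed, $\partial_tu\in L^2_\sigma$, so for $q\in H^1(\Omega)$,

$$\int_\Omega P\cdot\nabla q=\int_\Omega\partial_tu\cdot\nabla(q\circ\Psi^{-1})=0.$$

Hence $\partial_t\zeta=\mathcal B(\partial_t\widetilde u-P)$. Since $|\partial_t\widetilde u-P|\lesssim|A-I|+|\partial_t\Psi|$, we obtain

$$\|\partial_tU-\widetilde{\partial_tu}\|_2+\|\nabla U-\widetilde{\nabla u}\|_2\lesssim R,\qquad\|\nabla U\|_4\lesssim1,\qquad U(0)=u^0.\tag{3.4}$$

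*Step 2: its residual.* For $\xi\in H^1_\sigma$ define

$$\mathcal R(\xi)=\int_\Omega\big(\hat\rho(\partial_tU+\mathcal V\cdot\nabla U)\cdot\xi+2\hat\nu DU:D\xi\big)-\langle\hat F,\xi\rangle.$$

Test (3.1) with $\xi\circ\Psi^{-1}$ and change variables. This gives

$$\int_\Omega J(\widetilde\rho\,\widetilde{\dot u}-\widetilde F)\cdot\xi+J(2\widetilde\nu\,\widetilde{Du}-\widetilde pI):(\nabla\xi\,A^{-1})=0.$$

All the composed functions are bounded. Replacing $J$ by $1$ and $A^{-1}$ by $I$ therefore costs at most $C\|A-I\|_2\|\xi\|_{1,2}$. The pressure then drops out, and

$$\Big|\int_\Omega(\widetilde\rho\,\widetilde{\dot u}-\widetilde F)\cdot\xi+2\widetilde\nu\,\widetilde{Du}:D\xi\Big|\lesssim R\|\xi\|_{1,2}.\tag{3.5}$$

Next,

$$\partial_tU+\mathcal V\cdot\nabla U-\widetilde{\dot u}=(\partial_tU-\widetilde{\partial_tu})+(\nabla U-\widetilde{\nabla u})\widetilde u+\nabla U(\mathcal V-\widetilde u).$$

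By (3.4), the first two terms on the right are $O(R)$ in $L^2$, and the third is $O(R)$ in $L^{4/3}$. The fields $(\hat\rho-\widetilde\rho)\widetilde{\dot u}$ and $\hat\nu DU-\widetilde\nu\,\widetilde{Du}$ are also $O(R)$ in $L^2$. With (3.5) and the embedding $H^1\subset L^4$, this yields

$$|\mathcal R(\xi)|\lesssim R\|\xi\|_{1,2}.\tag{3.6}$$

*Step 3: the relative energy.* We have $\hat u\in L^\infty L^2$ and $\mathcal V\in L^2L^4$. By density, (2.2) holds for all solenoidal $\xi\in L^2(0,T;W_0^{1,4})\cap H^1(0,T;L^2)$. The same approximation gives (2.1) for $c=\hat\rho$ and $\theta=|\xi|^2/2$.

Take $\xi=U$, add (2.1) to (2.3), and subtract (2.2). With $e=\hat u-U$, the result is

$$\frac12\int_\Omega\hat\rho|e|^2(t)+\int_0^t\!\!\int_\Omega2\hat\nu|De|^2\le\frac12\int_\Omega\rho_0|\hat u^0-u^0|^2-\int_0^t\mathcal R(e).$$

Apply (3.6) and the inequalities of Korn, Poincaré and Young. Since $v=e-\zeta$, estimate (3.2) follows from (3.3). ∎

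### 3.2. Error analysis of the level set update

Assume (A1)–(A2) in this subsection. Although $\nabla u$ may jump across the interface, incompressibility prevents the level set function from having a kink.

**Lemma 3.2.** *The field $\nabla\phi$ is Lipschitz in $(x,t)$. The field $m=(\nabla u)^{\mathsf T}\nabla\phi$ is Lipschitz in $x$, uniformly in $t$.*

*Proof.* Let $X^\pm$ be the flows of $u^\pm$, and put $\phi^\pm=\phi_0\circ(X^\pm)^{-1}$. Then $X_u=X^\pm$ on $\overline{\Omega^\pm(0)}$, and $\phi=\phi^\pm$ on $\overline{\Omega^\pm(t)}$. The functions $\phi^\pm$ have bounded second spatial derivatives, and $\partial_t\nabla\phi^\pm=-\nabla(u^\pm\cdot\nabla\phi^\pm)$ is bounded. Both claims therefore hold on the closure of each phase. Both fields vanish near $\partial\Omega$ and outside $\Omega$. It remains to show that their one-sided values agree on $\Gamma(t)$.

On $\Gamma(0)$ we have $\det\nabla X^\pm=1$, so $\nabla\phi^\pm\circ X^\pm=\operatorname{cof}(\nabla X^\pm)\nabla\phi_0$. The right side involves only the derivatives of $X^\pm$ tangential to $\Gamma(0)$. These agree, because $X^+=X^-$ there. Thus $\nabla\phi$ is continuous.

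On $\Gamma(t)$, continuity of $u$ gives $\nabla u^+-\nabla u^-=b\otimes\mathbf n$ for some vector $b$. Taking the trace gives $b\cdot\mathbf n=0$. The jump of $m$ is therefore $\mathbf n\,(b\cdot\nabla\phi)=0$. ∎

We now turn a perturbation of the level set function into a deformation. For $\kappa>0$, let $S_\kappa$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[\kappa,\infty)$.

**Lemma 3.3.** *There is $\lambda_0\in(0,1]$ with the following property. Let $\psi$ be Lipschitz on $\mathbb R^d\times[0,T]$, with $\psi(0)=0$ and $\|\psi(t)\|_{1,\infty}\le\lambda_0$ for all $t$. Then $\psi$ determines a deformation $\Psi$ such that $\chi\circ\Psi=\mathbf 1_{\{\phi-\psi>0\}}$ in $\Omega$ and, almost everywhere,*

$$|\Psi-\mathrm{id}|\lesssim|\psi|,\qquad|\nabla\Psi-I|\lesssim|\psi|+|\nabla\psi|,\qquad|\partial_t\Psi|\lesssim|\psi|+|\partial_t\psi|.\tag{3.7}$$

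*Moreover, at each time, for $s\in[0,1]$, $\kappa\le\lambda_0$ and $g\in W^{1,1}(\Omega)$,*

$$\int_\Omega S_\kappa'(\phi-s\psi)\,|g|\lesssim\|g\|_{W^{1,1}(\Omega)},\qquad\|\chi\circ\Psi-\chi\|_1\lesssim\|\psi\|_{1,2}.\tag{3.8}$$

*Proof.* Choose $\ell>0$ so that $\{|\phi|\le2\ell\}$ is a compact subset of $\Omega\times[0,T]$ on which $\nabla\phi\neq0$. Choose $\vartheta\in C_c^\infty(-2\ell,2\ell)$ with $0\le\vartheta\le1$ and $\vartheta=1$ on $[-\ell,\ell]$. By Lemma 3.2, the field

$$N=\vartheta(\phi)\,\nabla\phi/|\nabla\phi|^2$$

is Lipschitz in $(x,t)$. Let $s\mapsto\Theta(x,t;s)$ be the flow of $N(\cdot,t)$, and define

$$\Psi(x,t)=\Theta(x,t;-\psi(x,t)).$$

For $|s|\le1$, the function $\Theta(x,t;s)-x=\int_0^sN(\Theta(x,t;s'),t)\,ds'$ is $O(|s|)$. Its Lipschitz constant is $O(|s|)$ in $(x,t)$ and $O(1)$ in $s$. This proves (3.7).

Take $\lambda_0\le\ell/2$ so small that $\Psi$ is a deformation and $|N\cdot\nabla\psi|\le1/2$. Along the flow $\Theta$, the function $\phi$ changes at the rate $\vartheta(\phi)$. Hence $\phi\circ\Psi=\phi-\psi$ where $|\phi|\le\ell/2$. Elsewhere, both $\phi\circ\Psi$ and $\phi-\psi$ have the sign of $\phi$. This identifies $\chi\circ\Psi$.

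Where $S_\kappa'(\phi-s\psi)\ne0$, we have $|\phi|\le\ell$, and so $N\cdot\nabla(\phi-s\psi)\ge1/2$. Therefore

$$\int_\Omega S'_\kappa(\phi-s\psi)|g|\le2\int_\Omega|g|\,N\cdot\nabla S_\kappa(\phi-s\psi)=-2\int_\Omega S_\kappa(\phi-s\psi)\,\nabla\cdot(|g|N).$$

This is the first bound in (3.8). For the second, use

$$|S_\kappa(\phi-\psi)-S_\kappa(\phi)|\le\int_0^1S'_\kappa(\phi-s\psi)|\psi|\,ds,$$

apply the first bound with $g=\psi$, and let $\kappa\to0$. ∎

The next lemma is a form of the Lipschitz truncation [1]; see also [8, Section 3]. Its last estimate is quadratic in $g$, which is what we shall exploit.

**Lemma 3.4.** *For $g\in L^2(0,T;H^1(\mathbb R^d)^d)$ and $\lambda>0$ there is a measurable field $z$ such that, at almost every time,*

$$\|z\|_{1,\infty}\le\lambda,\quad\|z\|_2\lesssim\|g\|_2,\quad\|z\|_{1,2}\lesssim\|g\|_{1,2},\quad\|g-z\|_{W^{1,1}(\Omega)}\lesssim\lambda^{-1}\|g\|_{1,2}^2.$$

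*The constants are independent of $\lambda$.*

*Proof.* First fix the time. The open set $O=\{M(|g|+|\nabla g|)>c\lambda\}$ has measure $O(\lambda^{-2}\|g\|_{1,2}^2)$. Put $z=g$ outside $O$. Inside $O$, combine the averages of $g$ over Whitney cubes by a subordinate partition of unity.

The truncation theorem gives $\|z\|_{1,\infty}\le\lambda$ for a suitable $c=c(d)$. Jensen's inequality and bounded overlap give $\|z\|_2\lesssim\|g\|_2$. Both $g-z$ and its gradient vanish almost everywhere outside $O$. Hence

$$\|g-z\|_{1,2}\lesssim\|g\|_{1,2}+\lambda|O|^{1/2}\lesssim\|g\|_{1,2},\qquad\|g-z\|_{1,1}\lesssim|O|^{1/2}\|g\|_{1,2},$$

which proves the remaining bounds.

To obtain measurability in time, fix a dense sequence $(g_j)$ in $H^1$. If $g(t)=0$, put $z(t)=0$. Otherwise let $z(t)$ be the truncation of the first $g_j$ with

$$\|g_j-g(t)\|_{1,2}\le\min\{\|g(t)\|_2,\ \lambda^{-1}\|g(t)\|_{1,2}^2\}.$$

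All four bounds persist. ∎

We can now split the error of a transported interface. Below, $\Psi$ and $\Psi'$ are the deformations determined by $\psi$ and $\psi'$.

**Lemma 3.5.** *There is a class $\mathcal A\subset L^\infty(0,T;H^1(\mathbb R^d))$ of functions admissible in Lemma 3.3, with $0\in\mathcal A$, that has the following property. Let $\psi'\in\mathcal A$ and $\mathcal V\in\mathcal X$, and let $\hat\chi$ be transported by $\mathcal V$ from $\chi(0)$. Put $g=\mathcal V-u\circ\Psi'$ and*

$$\alpha(t)=\int_0^t\big(\|g\|_{1,2}^2+\|\psi'\|_{1,2}^2\big),\qquad\beta(t)=\int_0^t\big(\|g\|_2^2+\|\psi'\|_2^2\big).\tag{3.9}$$

*Then there is $\psi\in\mathcal A$ such that, for $t\in[0,T]$,*

$$\|\psi(t)\|_{1,2}^2\lesssim\alpha(t),\qquad\|\psi(t)\|_2^2\lesssim\beta(t),\qquad\int_0^t\|\partial_t\psi\|_2^2\lesssim\beta(t)+\int_0^t\alpha,\tag{3.10}$$

$$\|(\hat\chi-\chi\circ\Psi)(t)\|_1\lesssim\alpha(t).\tag{3.11}$$

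*Proof.* For the moment, let $\lambda\in(0,1]$ be arbitrary, and let $\psi'\in L^\infty H^1$ be any function admissible in Lemma 3.3. Take $z$ from Lemma 3.4 and set

$$w=u\circ\Psi'+z.$$

Then $\|w\|_{1,\infty}\lesssim1$, so the flow $X_w$ on $\mathbb R^d$ is uniformly bi-Lipschitz. Define

$$\varphi=\phi_0\circ X_w^{-1},\qquad\psi=\phi-\varphi,\qquad h=(w-u)\cdot\nabla\phi.$$

The functions $\varphi$ and $\psi$ are Lipschitz in $(x,t)$, and $\partial_t\varphi+w\cdot\nabla\varphi=0$. Since $\phi$ is $C^1$ by Lemma 3.2 and (1.3),

$$\partial_t\psi+w\cdot\nabla\psi=h,\qquad\psi(X_w(y,t),t)=\int_0^th(X_w(y,s),s)\,ds.\tag{3.12}$$

*Step 1: the source term.* We claim that

$$|h|\lesssim|z|+|\psi'|,\qquad|\nabla h|\lesssim|z|+|\nabla z|+|\psi'|+|\nabla\psi'|.\tag{3.13}$$

Only the gradient of $(u\circ\Psi'-u)\cdot\nabla\phi$ needs an argument. With $B=(\nabla u)^{\mathsf T}\circ\Psi'$, this gradient equals

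$$(\nabla\Psi'-I)^{\mathsf T}B\nabla\phi+B(\nabla\phi-\nabla\phi\circ\Psi')+(m\circ\Psi'-m)+\nabla^2\phi\,(u\circ\Psi'-u).$$

By Lemma 3.2 and (3.7), each term is $O(|\psi'|+|\nabla\psi'|)$. This proves (3.13).

*Step 2: the class $\mathcal A$.* By (3.12) and (3.13),

$$\|\psi(t)\|_{1,\infty}\le C_0\int_0^t\big(\lambda+\|\psi'\|_{1,\infty}\big),$$

where $C_0$ is independent of $\lambda$, $\psi'$ and $\mathcal V$. Fix $\lambda=\lambda_0e^{-C_0T}$. Let $\mathcal A$ consist of the Lipschitz functions in $L^\infty H^1$ whose $W^{1,\infty}$ norm at time $t$ is at most $\lambda(e^{C_0t}-1)$. These functions are admissible in Lemma 3.3, and the last display shows that $\psi'\in\mathcal A$ implies the same bound for $\psi$.

Formula (3.12) also gives

$$\|\psi(t)\|_{1,2}\lesssim\int_0^t\|h\|_{1,2},\qquad\|\psi(t)\|_2\lesssim\int_0^t\|h\|_2,\qquad\|\partial_t\psi\|_2\lesssim\|h\|_2+\|\nabla\psi\|_2.$$

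Together with (3.13) and Lemma 3.4, this proves (3.10). In particular, $\psi\in\mathcal A$.

*Step 3: the remaining set.* Apply (2.1) with $c=1-2\hat\chi$ and $\theta=S_\kappa(\varphi)$. Since $\mathcal V-w=g-z$,

$$\int_\Omega(1-2\hat\chi)S_\kappa(\varphi)\,\Big|_0^t=\int_0^t\!\!\int_\Omega(1-2\hat\chi)\,S'_\kappa(\varphi)\,(g-z)\cdot\nabla\varphi.$$

By (3.8) and Lemma 3.4, the right side is at most

$$C\int_0^t\|g-z\|_{W^{1,1}(\Omega)}\lesssim\int_0^t\|g\|_{1,2}^2\le\alpha(t).$$

As $\kappa\to0$, we have $S_\kappa(\varphi)\to\chi\circ\Psi$ pointwise. Finally,

$$|\hat\chi-\chi\circ\Psi|=\hat\chi+(1-2\hat\chi)\,\chi\circ\Psi.$$

The integral of $\hat\chi$ is constant in time, and the left side vanishes at $t=0$. This proves (3.11). ∎

### 3.3. Convergence of the alternating iteration

**Theorem 3.6.** *Assume (A1)–(A2). There is a constant $C$, depending only on $\Omega$, $T$, the data and the exact solution, with the following property. For any run of Algorithm 1, set*

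$$\varepsilon_k=\eta+\frac{C^k}{\sqrt{k!}}\,\|\mathcal V_0-u\|_{\mathcal X}.$$

*Then, for every $k\ge1$,*

$$\|u_k-u\|_{L^\infty(0,T;L^2(\Omega))}+\|\chi_k-\chi\|_{L^\infty(0,T;L^1(\Omega))}\le C\varepsilon_k,\tag{3.14}$$

$$\|u_k-u\|_{L^2(0,T;H^1(\Omega))}\le C\big(\varepsilon_k+\varepsilon_k^{1/2}\big).\tag{3.15}$$

*Proof.* Set $\psi_0=0$. For $k\ge1$, let $\psi_k\in\mathcal A$ be given by Lemma 3.5 for the pair $(\psi_{k-1},\mathcal V_{k-1})$. Let $\Psi_k$ be the deformation determined by $\psi_k$. Define

$$g_k=\mathcal V_k-u\circ\Psi_k\quad(k\ge0),\qquad v_k=u_k-u\circ\Psi_k\quad(k\ge1).$$

Let $\alpha_k,\beta_k$ be the functions (3.9) formed with $(g_k,\psi_k)$, and put

$$Z_k(t)=\beta_k(t)+\int_0^t\alpha_k.$$

We apply Lemma 3.1 to $u_k$ and $\Psi_k$, and estimate each term of $R$. The function $|\chi_k-\chi\circ\Psi_k|$ takes only the values $0$ and $1$, so its squared $L^2$ norm equals its $L^1$ norm. Thus (3.7), (3.8), (3.10) and (3.11) give, at time $t$,

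$$\|\Psi_k-\mathrm{id}\|_{1,2}^2+\|\chi_k-\chi\circ\Psi_k\|_2^2+\|\chi_k-\chi\|_1^2\lesssim\alpha_{k-1}(t).\tag{3.16}$$

The density and viscosity differences in $R$ are constant multiples of $\chi_k-\chi\circ\Psi_k$. By (1.4), $\|F(\chi_k)-F(\chi)\circ\Psi_k\|_2^2$ is bounded by a constant times the left side of (3.16). Moreover, $\|\mathcal V_{k-1}-u\|_2\lesssim\|g_{k-1}\|_2+\|\psi_{k-1}\|_2$. With (3.7) and (3.10), this gives

$$\int_0^t\big(\|\partial_t\Psi_k\|_2^2+\|\mathcal V_{k-1}-u\|_2^2\big)\lesssim Z_{k-1}(t).$$

Hence $\int_0^tR^2\lesssim\eta^2+Z_{k-1}(t)$. Lemma 3.1 and (3.10) now yield, for almost every $t$,

$$\|v_k(t)\|_2^2+\|\psi_k(t)\|_2^2+\int_0^t\big(\|v_k\|_{1,2}^2+\|\psi_k\|_{1,2}^2\big)\lesssim\eta^2+Z_{k-1}(t).\tag{3.17}$$

Since $g_k=v_k+(\mathcal V_k-u_k)$, it follows from (2.4) and (3.17) that

$$\alpha_k(t)\lesssim\eta^2+Z_{k-1}(t),\qquad\beta_k(t)\lesssim\eta^2+\int_0^tZ_{k-1}.\tag{3.18}$$

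We arrive at the linear recursion

$$Z_k(t)\le C_1\eta^2+C_1\int_0^tZ_{k-1}(s)\,ds.$$

By induction,

$$Z_k(t)\le C_1e^{C_1t}\eta^2+\frac{(C_1t)^k}{k!}Z_0(T).$$

Now $Z_0(T)+\alpha_0(T)\lesssim\|\mathcal V_0-u\|_{\mathcal X}^2$. Using (3.18) and $k(k-1)\le4^k$, we conclude that, for a sufficiently large $C$,

$$Z_{k-1}(T)+\alpha_{k-1}(T)\lesssim\varepsilon_k^2\qquad(k\ge1).$$

Estimate (3.14) follows from (3.16), (3.17) and $|u\circ\Psi_k-u|\lesssim|\psi_k|$.

For the gradient, suppose first that $x$ and $\Psi_k(x,t)$ lie in the same phase. Then (A2) gives $|\nabla u\circ\Psi_k-\nabla u|\lesssim|\psi_k|$ at $x$. At the other points this difference is bounded. Therefore

$$\|\nabla(u\circ\Psi_k-u)\|_2^2\lesssim\|\psi_k\|_{1,2}^2+\|\chi\circ\Psi_k-\chi\|_1\lesssim\varepsilon_k^2+\varepsilon_k.$$

Combining this with (3.17) proves (3.15). ∎

The functions $\psi_k$ appear only in the proof and are never computed. For a fixed problem and initial guess, accuracy $\varepsilon$ in (3.14) is reached in $O(\log\varepsilon^{-1}/\log\log\varepsilon^{-1})$ linear solves, each with tolerance proportional to $\varepsilon$.

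**Corollary 3.7.** *Assume (A1)–(A2). Let $\mathcal V\in\mathcal X$, let $\hat\chi$ be transported by $\mathcal V$ from $\chi(0)$, and let $\hat u$ be an energy solution with data $(\mathcal V,F(\hat\chi)+r,\hat u^0)$. Put*

$$\eta=\|\hat u^0-u^0\|_2+\|r\|_{\mathcal X'}+\|\hat u-\mathcal V\|_{\mathcal X}.$$

*Then*

$$\|\hat u-u\|_{L^\infty L^2}+\|\hat\chi-\chi\|_{L^\infty L^1}\lesssim\eta,\qquad\|\hat u-u\|_{\mathcal X}\lesssim\eta+\eta^{1/2}.$$

*Proof.* The constant sequences $\mathcal V_k=\mathcal V$ and $u_k=\hat u$ form a run of Algorithm 1 with tolerance $\eta$. Let $k\to\infty$ in Theorem 3.6. ∎

**Remark 3.8.** The corollary has three uses.

1. For the exact iteration, it bounds the errors in (3.14) by $C\|u_k-u_{k-1}\|_{\mathcal X}$ when $k\ge2$. This is a stopping criterion.
2. For $\mathcal V=\hat u$, it gives Lipschitz stability in the norms of (3.14) among all finite energy weak solutions with the same initial interface. The perturbations need not be small.
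3. Let $\hat u$ be any solenoidal Lipschitz field on $\overline Q$ that vanishes on $\partial\Omega$, and take $\mathcal V=\hat u$. By (2.1), $\hat u$ is an energy solution when $r$ is its weak momentum residual. The corollary is then a residual-based a posteriori bound for the fully coupled problem.

### 3.4. Fixed points for measurable coefficients

For a fixed point of the iteration, the deformation can be built from particle trajectories, and (A2) is not needed. The next theorem applies in particular to the weak solutions of [17] with density-dependent viscosity and no vacuum.

**Theorem 3.9.** *Let $\rho_0,\nu_0$ be measurable, with positive upper and lower bounds, and let $f$ be bounded and Lipschitz. Suppose that $(u,p)$ satisfies (A1) with $F=\rho f$. If $\hat u$ is an energy solution with data $(\hat u,\hat\rho f,u^0)$, then $\hat u=u$, $\hat\rho=\rho$ and $\hat\nu=\nu$ almost everywhere in $Q$.*

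*Proof.* We first work on a short interval $(0,\tau)$. All constants are independent of $\tau$. Put $X=X_{\hat u}$ and $Y=X_u$, both extended by the identity outside $\Omega$.

*Step 1: a bi-Lipschitz substitute for $X$.* Let $\gamma(y,t)=(M|\nabla\hat u(t)|)(X(y,t))$ for $y\in\Omega$, and let $\gamma=0$ for $y\notin\Omega$. With a small constant $c_0$, set

$$\Lambda=c_0\tau^{-1/2},\qquad G=\{y\in\Omega:\|\gamma(y,\cdot)\|_{L^2(0,\tau)}\le\Lambda\}.$$

Every $g\in H^1_0(\Omega)$ satisfies, outside a null set, the pointwise inequalities [5, 12]

$$|g(x)-g(x')|\lesssim|x-x'|\big(M|\nabla g|(x)+M|\nabla g|(x')\big),\qquad|g(x)|\lesssim\operatorname{dist}(x,\Omega^c)\,M|\nabla g|(x).$$

Since $X$ preserves measure, we may remove a null set from $G$ so that, for all $y,y'\in G\cup\Omega^c$ and almost every $t$,

$$|\partial_tX(y,t)-\partial_tX(y',t)|\lesssim\big(\gamma(y,t)+\gamma(y',t)\big)\,|X(y,t)-X(y',t)|.$$

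By Gronwall's inequality, $y\mapsto\partial_tX(y,\cdot)$ is $C\Lambda$-Lipschitz from $G\cup\Omega^c$ into the Hilbert space $L^2(0,\tau)^d$. Extend this map to $\mathbb R^d$ by Kirszbraun's theorem, and integrate in time starting from the identity. We obtain a map $\bar X$ with

$$\bar X=X\text{ on }G\cup\Omega^c,\qquad\operatorname{Lip}(\bar X(\cdot,t)-\mathrm{id})\le Cc_0,\qquad\int_0^\tau|\nabla\partial_t\bar X(y,t)|^2dt\lesssim\Lambda^2\ \text{ for a.e. }y.$$

Fix $c_0$ so that $Cc_0\le1/10$. Take $\tau$ so small that $\operatorname{Lip}(Y(\cdot,t)-\mathrm{id})\le1/10$ on $(0,\tau)$. Define

$$\Psi=Y\circ\bar X^{-1},\qquad\omega=\partial_t(\bar X-Y).$$

For spatially smooth maps, differentiating $\Psi\circ\bar X=Y$ gives

$$\partial_t\Psi\circ\bar X=(I-A)\partial_tY-A\omega,\qquad A=\nabla Y(\nabla\bar X)^{-1}.$$

Apply this to spatial mollifications of $\bar X$ and $Y$, and pass to the limit by weak lower semicontinuity. This yields

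$$\int_0^\tau\|\partial_t\Psi\|_2^2\lesssim\int_0^\tau\big(\|\omega\|_2^2+\|\bar X-Y\|_{1,2}^2\big).\tag{3.19}$$

Since $\Psi-\mathrm{id}=(Y-\bar X)\circ\bar X^{-1}$, the map $\Psi$ is a deformation on $[0,\tau]$.

*Step 2: estimates in terms of the error.* Put $v=\hat u-u\circ\Psi$ and

$$E=\operatorname*{ess\,sup}_{t<\tau}\|v\|_2^2+\int_0^\tau\|v\|_{1,2}^2.$$

Then $E\le E_*$, where $E_*$ depends only on $u$ and on the energy norm of $\hat u$ over $(0,T)$.

We have $M|\nabla\hat u|\le M|\nabla v|+C$. For small $\tau$, almost every $y\in\Omega\setminus G$ therefore satisfies $\|(M|\nabla v|)(X(y,\cdot),\cdot)\|_{L^2(0,\tau)}\ge\Lambda/2$. Chebyshev's inequality and the maximal theorem give

$$|\Omega\setminus G|\lesssim\Lambda^{-2}E\lesssim\tau E.$$

On $G\times(0,\tau)$ we have $\omega=v\circ\bar X$, so the spatial gradients of these two functions agree almost everywhere there. Also, $\omega$ vanishes outside $\Omega$. Hence

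$$\int_0^\tau\|\omega\|_{1,2}^2\lesssim E+\Lambda^2|\Omega\setminus G|\lesssim E.$$

Integration in time gives $\|\Psi-\mathrm{id}\|_{1,2}^2\lesssim\|\bar X-Y\|_{1,2}^2\lesssim\tau E$. Hölder's inequality and $H^1\subset L^4$ give

$$\int_0^\tau\|\omega\|_2^2\lesssim\tau E+|\Omega\setminus G|^{1/2}\int_0^\tau\|\omega\|_4^2\lesssim\big(\tau+\sqrt{\tau E_*}\big)E.$$

Finally, $\hat\rho=\rho\circ\Psi$ and $\hat\nu=\nu\circ\Psi$ almost everywhere on $\bar X(G,t)$, because both sides equal the initial value carried by the same particle. The complement of this set in $\Omega$ has measure $O(\tau E)$.

*Step 3: conclusion.* Insert these bounds, (3.19) and $\|\hat u-u\|_2^2\lesssim E$ into Lemma 3.1. We obtain

$$E\lesssim\big(\tau+\sqrt{\tau E_*}\big)E.$$

For small $\tau$ this forces $E=0$. Then $\Psi=\mathrm{id}$, and the two solutions coincide on $(0,\tau)$.

The solution $u$ satisfies (2.2), and it satisfies (2.3) with equality. Subtracting these identities on $(0,\tau)$ shows that $\hat u$ is an energy solution starting at time $\tau$ from $u(\tau),\rho(\tau),\nu(\tau)$. The same step length can be used again, so finitely many steps cover $(0,T)$. ∎

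## 4. Examples

The first example shows that the powers of $\eta$ in our estimates cannot be improved. The second explains the restriction on surface tension.

**Example 1.** Assume (A1)–(A2), and suppose that $\nabla u$ jumps at a point $x_0\in\Gamma(t_0)$ with $0<t_0<T$. Choose a solenoidal $b\in C_c^\infty(\Omega)^d$ with $b\cdot\mathbf n\ne0$ at $x_0$. For small $\delta>0$, let $\Phi$ be the flow of $\delta b$, and put

$$\Psi=\Phi^{-1},\qquad\hat u=\delta b+(\nabla\Phi\,u)\circ\Psi.$$

The field $\hat u$ is solenoidal and Lipschitz. Its flow is $\Phi\circ X_u$, so $\hat\chi=\chi\circ\Psi$. Moreover, $\hat u-u\circ\Psi$ is $O(\delta)$ in $W^{1,\infty}(Q)$. Step 2 of the proof of Lemma 3.1, with $\hat u$ in place of $U$, shows that the residual of $\hat u$ is $O(\delta)$ in $\mathcal X'$. Thus $\eta\lesssim\delta$ in Corollary 3.7.

Near $(x_0,t_0)$, the two interfaces enclose a layer of thickness comparable to $\delta$. In this layer $|\nabla\hat u-\nabla u|$ is bounded below. Hence, for some $c>0$,

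$$\|\hat\chi-\chi\|_{L^\infty L^1}\ge c\delta,\qquad\|\hat u-u\|_{\mathcal X}\ge c\delta^{1/2}.$$

**Example 2.** Add surface tension $\sigma>0$, evaluated on the current interface in each Oseen step. Take $\rho^\pm=\nu^\pm=1$ on $(\mathbb R/2\pi\mathbb Z)\times\mathbb R$. We linearize the iteration about the state of rest with interface $x_2=0$. For the interface heights $h_k(x_1,t)$, it reads

$$\partial_tu_k-\Delta u_k+\nabla p_k=\sigma\,\partial_1^2h_k\,\delta_{\{x_2=0\}}e_2,\qquad\nabla\cdot u_k=0,\qquad\partial_th_{k+1}=u_k\cdot e_2\big|_{x_2=0},$$

with zero initial values.

Let $h_{k,n}(t)$ be the $n$th Fourier coefficient of $h_k$, with $n\ge1$. Solving the Stokes problem by Fourier transform in $x_2$ gives

$$h_{k+1,n}(t)=-\frac{\sigma n}{4}\int_0^t(\pi_n*h_{k,n})(s)\,ds,\qquad\pi_n(t)=\frac{2n^3}{\pi}\int_{\mathbb R}\frac{e^{-(n^2+\xi^2)t}}{n^2+\xi^2}\,d\xi,$$

where $*$ is convolution on $(0,\infty)$. The kernel $\pi_n$ is a probability density with mean $3/(4n^2)$.

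Choose a smooth stationary initial guess for which $h_{1,n}(t)=te^{-\sqrt n}$. Jensen's inequality, applied to the convex function $s\mapsto(t-s)_+^{k+1}$, gives

$$|h_{k+1,n}(t)|\ge e^{-\sqrt n}\Big(\frac{\sigma n}{4}\Big)^k\frac{\big(t-3k/(4n^2)\big)_+^{k+1}}{(k+1)!}.$$

For $n=k^2$, the right side tends to infinity for every $t>0$. Thus $\|h_k(t)\|_{L^1}\to\infty$, and the linearized iteration diverges on every time interval.

## 5. Conclusion

Alternating a level set update with a linear Oseen solve converges to every two-phase Navier–Stokes flow that satisfies (A1)–(A2), from any initial guess in $\mathcal X$ and faster than any geometric rate. Errors made in the individual steps enter linearly in the norms of (3.14), and the computed interfaces need no regularity. A space-time solver for prescribed interfaces that reaches a given energy-norm tolerance therefore yields a solver for the coupled problem. The underlying energy estimate also gives weak–strong uniqueness for measurable densities and viscosities with positive upper and lower bounds, under (A1).

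Our constants depend on the exact solution, on $T$, on the material contrasts and on the kernel $K$, and we have not optimized them. The main question left open is unregularized surface tension. Example 2 indicates that the curvature must then be treated implicitly or filtered, and we do not prove convergence of such a variant.
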